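\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{identity}{Identity}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Full-Mixing Length of the Optical MIMO Channel with Nearest-Neighbor Crosstalk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capacity formulas for strongly coupled fibers assume that the transfer matrix of a span is Haar distributed. We determine how long the span must be for this to hold when $N$ spatial channels form a chain, neighbors are coupled by white noise of strength $h$, and there is no mode-dependent loss inside the span. As $N\to\infty$, the total variation distance to the Haar measure falls from one to zero at the length $N^2\log N/(\pi^2h)$, along an explicit profile. At twice this length the density of the transfer matrix passes to uniform closeness to one. Beyond that point every outage probability, however small and with arbitrary lumped losses, is given by the Haar model with small relative error. We also obtain a finite-$N$ bound for every layout that contains a chain through all channels. The proofs rest on a sharp logarithmic Sobolev inequality for nearest-neighbor rotations and on an eigenvalue count derived from an auxiliary lossless scattering matrix.
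\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{pace} division multiplexing raises the throughput of an optical fiber by using many cores or modes at once \cite{RFN}. These channels exchange light as it propagates, so the receiver sees a random MIMO channel. The standard description of that channel assumes \emph{full mixing}: the transfer matrix of each span is uniformly distributed on the unitary group. The Jacobi channel \cite{DFS}, its outage capacity \cite{KMV} and the statistics of Mode Dependent Loss (MDL) \cite{HK} are all derived from this assumption.

A fiber starts with no mixing at all. Karadimitrakis, Moustakas, Hafermann and Mueller \cite{KMHM} therefore proposed a model that runs from zero to strong mixing. They treat the fiber as a chaotic cavity, whose Hamiltonian is a diagonal matrix plus a Gaussian matrix that couples all channels alike. This leaves open the question of when the fully mixed regime is reached along a fiber. The question is hardest when crosstalk is local, as between adjacent cores or in the nearest-neighbor model of mode coupling \cite{Gloge}. Coupled-power theory \cite{Marcuse} tells us when the mean powers equalize, but an outage probability depends on the tails of the joint law of all $N^2$ entries.

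In this paper we answer the question for a chain of $N$ channels with equal white-noise couplings, with MDL lumped at the ends of the spans. We find the full-mixing length with its constant, and the shape of the transition (Theorem~\ref{t:cut}). For every layout that contains a chain through all channels we give an upper bound at finite $N$ (Theorem~\ref{t:gen}). Both results carry over to outage probabilities (Corollary~\ref{c:out}).

An abrupt transition of this kind is called a cutoff. On compact Lie groups it is known for conjugation-invariant noise, where characters diagonalize the dynamics \cite{Rosenthal,Meliot}. For local noise, the closest results concern adjacent transpositions \cite{Wilson,Lacoin} and the adjacent walk on the simplex \cite{CLL}, which describes the powers in a single column. Our evolution is the one-particle form of the quantum exclusion process, whose Haar equilibrium was identified in \cite{BBJ}. Local linear-optical networks are studied through one- and two-boson random walks in \cite{Shou}, and spectral gaps of related dynamics in \cite{AP,CQS}. A gap does not settle the problem: a gap of order $N^{-2}$, applied to a density of size $e^{N^2}$, gives a length of order $N^4$. We know of no earlier total variation bound of the right order for the whole transfer matrix of a chain.

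Section~II describes the channel and states the results. Section~III contains the proofs, Section~IV evaluates the limiting profile, and Section~V concludes. The classical facts that we use are collected in the appendices.

\subsection{Notation}

\subsubsection{Matrices and Vectors} Matrices are bold capitals and $\dagger$ is the adjoint. The group of diagonal unitary matrices is $\mathbb{T}$. The letter $C$ stands for positive absolute constants, which may change from line to line.

\subsubsection{Integral Measures} Integrals and $L^p$ norms on groups, spheres and their quotients refer to the invariant probability measure. We write $\Ent f=\int f\log f-\int f\,\log\int f$. For a probability density this is its relative entropy.

\section{Channel Description}

The transfer matrix of a span of length $z$ with $N\ge2$ channels solves the Stratonovich equation
\begin{equation}\label{e:model}
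d\bU_z=i\,(\mathbf{H}_0\,dz+\circ\,d\mathbf{G}_z)\,\bU_z,\qquad \bU_0=\mathbf{I}.
\end{equation}
The real diagonal matrix $\mathbf{H}_0$ holds the propagation constants. We remove a common phase and a common loss, so that $\Tr\mathbf{H}_0=0$ and $\bU_z\in SU(N)$. The crosstalk $\mathbf{G}_z$ is Hermitian with zero diagonal. Its entries above the diagonal are independent circular complex Brownian motions with $\E|G_{jl}|^2=h_{jl}z$, where $h_{jl}=h_{lj}\ge0$.

Deterministic phase rotations of the increments do not change the law of $\mathbf{G}$. Hence $e^{-i\mathbf{H}_0z}\bU_z$ has the law of the solution with $\mathbf{H}_0=0$. None of our statements is affected by this factor, so we set $\mathbf{H}_0=0$.

The mean powers obey the coupled-power equations $\dot P=-\mathbf{K}P$, where $(\mathbf{K}c)_j=\sum_lh_{jl}(c_j-c_l)$. We assume that the channels can be numbered so that
\begin{equation}\label{e:alpha}
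\alpha=\min_{1\le n<N}\frac{2h_{n,n+1}}{n(N-n)}>0 .
\end{equation}
The \emph{uniform chain} has $h_{n,n+1}=h$ and no other couplings. Its nonzero eigenvalues and unit eigenvectors are
\begin{equation}\label{e:modes}
\lambda_i=4h\sin^2\frac{\pi i}{2N},\qquad c^{(i)}_j=\sqrt{\frac2N}\cos\frac{\pi i(j-\frac12)}{N},\qquad 1\le i<N .
\end{equation}
We write $\lambda=\lambda_1\sim\pi^2h/N^2$. The mean powers relax over the length $1/\lambda$.

\subsection{Statement of Problem}

By \eqref{e:alpha} and H\"ormander's theorem \cite{Hormander}, $\bU_z$ has a smooth density $q_z$ on $SU(N)$ for $z>0$. We wish to compute
\[
d(z)=\frac12\int|q_z-1|,\qquad \delta(z)=\sup|q_z-1| .
\]
Both are nonincreasing in $z$. If the output phases are ignored, the rows of $\bU_z$ define $N$ ordered orthogonal lines $u_1,\dots,u_N$. They form a point of the flag manifold $\cF=\mathbb{T}\backslash U(N)$, whose density we call $p_z$.

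\begin{theorem}\label{t:cut}
For the uniform chain and every fixed $\theta\in\mathbb{R}$, as $N\to\infty$,
\begin{equation}\label{e:main}
d\Big(\frac{\log N+\theta}{\lambda}\Big)\to\erf\Big(\frac{e^{-\theta}}{\sqrt8}\Big),\qquad
\delta\Big(\frac{2\log N+\theta}{\lambda}\Big)\to\exp(e^{-\theta})-1 .
\end{equation}
\end{theorem}

Let $-\cL$ be the generator of \eqref{e:model}.

\begin{theorem}\label{t:gen}
For every $N\ge2$ and all couplings satisfying \eqref{e:alpha}, every smooth positive $f$ on $\cF$ obeys
\begin{equation}\label{e:lsi}
\Ent f^2\le\frac2\alpha\langle f,\cL f\rangle .
\end{equation}
Moreover, for $z\ge5/\alpha$,
\begin{equation}\label{e:sup}
\sup|p_z-1|\le\exp\big(N^2e^{6-\alpha z}\big)-1 .
\end{equation}
If $h_{n,n+1}=\alpha n(N-n)/2$ and there are no other couplings, the constant in \eqref{e:lsi} is optimal and $\sup|p_z-1|\ge(N^2-1)e^{-\alpha z}$.
\end{theorem}

Now consider a link of $M$ independent spans of length $z$. Deterministic matrices $\mathbf{A}_0,\dots,\mathbf{A}_M$ describe the precoder and the lumped MDL. With Gaussian input of strength $\rho$, the mutual information is
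\[
\mathcal{I}=\log\det(\mathbf{I}+\rho\mathbf{T}\mathbf{T}^\dagger),\qquad
\mathbf{T}=\mathbf{A}_M\bU^{(M)}\cdots\mathbf{A}_1\bU^{(1)}\mathbf{A}_0 .
\]
Let $P_z(R)=\Pr(\mathcal{I}<R)$, and let $P_\infty(R)$ be the same probability for Haar spans.

\begin{corollary}\label{c:out}
(i) Assume \eqref{e:alpha}. For all $\mathbf{A}_k$, $\rho$ and $R$, with $\delta=\delta(z)$,
\[
\max(1-\delta,0)^MP_\infty(R)\le P_z(R)\le(1+\delta)^MP_\infty(R).
\]
If $\mathbf{A}_1,\dots,\mathbf{A}_M$ are diagonal and $z\ge5/\alpha$, one may instead take for $\delta$ the right side of \eqref{e:sup}.

(ii) For one span of the uniform chain with $z=(\log N+\theta)/\lambda$, the supremum of $|P_z(R)-P_\infty(R)|$ over $\rho$, $R$ and diagonal losses $\mathbf{A}_0,\mathbf{A}_1$ tends to $\erf(e^{-\theta}/\sqrt8)$.
\end{corollary}

\section{Analysis}

We first prove the entropy inequality \eqref{e:lsi} and a bound on the number of eigenvalues of $\cL$. Together they give Theorem~\ref{t:gen}. For the uniform chain, that theorem removes all eigenvalues above $\sqrt N\lambda$. We count the remaining ones precisely, and then find the one statistic that accounts for the distance to the Haar measure.

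\subsection{The Generator}

On functions of a matrix $\mathbf{X}$ and its conjugate, define
\begin{equation}\label{e:J}
J_{jl}=\sum_{a}\Big(X_{ja}\frac{\partial}{\partial X_{la}}-\bar X_{la}\frac{\partial}{\partial\bar X_{ja}}\Big),\qquad
\Delta_{jl}=\tfrac12(J_{jl}J_{lj}+J_{lj}J_{jl}).
\end{equation}
The $J_{jl}$ are the complexified generators of left multiplication by $U(N)$. They satisfy $J_{jl}^\dagger=J_{lj}$, and
\[
\cL=\sum_{j<l}h_{jl}\Delta_{jl}.
\]
We abbreviate $\Delta_n=\Delta_{n,n+1}$. The pair $J_{jl},J_{lj}$ generates a spin algebra. On a vector of spin $\ell$ on which $J_{jj}-J_{ll}=k$, we have
\begin{equation}\label{e:spin}
\Delta_{jl}=\ell(\ell+1)-k^2/4\ge|k|/2 .
\end{equation}
Functions on $\cF$ have $k=0$, so that $\Delta_{jl}=J_{lj}J_{jl}=J_{jl}J_{lj}$ on them. With the other lines fixed, $(u_j,u_l)$ ranges over a unit Poincar\'e sphere, and $\Delta_{jl}$ is the Laplacian of that sphere. Exchanging the rows $j$ and $l$ acts as $(-1)^\ell$.

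The operator $\cL$ preserves polynomials of each degree, so it has a basis of polynomial eigenfunctions. Let $\cN(E)$ be the number of its eigenvalues in $[0,E]$ on $L^2(\cF)$, with multiplicity, and put
\begin{equation}\label{e:Z}
Z(z)=\Tr_{L^2(\cF)}e^{-z\cL}=z\int_0^\infty e^{-zE}\cN(E)\,dE .
\end{equation}
Since $\cL$ commutes with right translations, its heat kernel equals $Z(z)$ on the diagonal. The heat kernel minus one is positive semidefinite. Hence
\begin{equation}\label{e:norms}
\sup|p_z-1|=Z(z)-1,\qquad\|p_z\|_2^2=Z(2z).
\end{equation}
The same formulas hold for $q_z$ with the trace $\widetilde Z(z)$ on $L^2(SU(N))$.

\subsection{Entropy Inequality}

The next lemma is the complex form of Busemann's intersection inequality \cite{Busemann,SW}, written for entropies by the duality of \cite{CC}. We include a proof along Busemann's lines.

\begin{lemma}\label{l:bus}
Let $p$ be a positive continuous probability density on pairs $(u,v)$ of orthogonal lines in $\mathbb{C}^n$, with marginals $p_1,p_2$. Then
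\[
\Ent p_1+\Ent p_2\le\frac n{n-1}\Ent p .
\]
\end{lemma}

\begin{IEEEproof}
Put $d=n-1$, and let $\int_v$ denote the average over unit vectors $x\in v^\perp$. On $v^\perp$ define $\mathbf{\Sigma}_v=d\int_vp_1(x)\,xx^\dagger$. Identity~\ref{i:bp} and the Cauchy--Binet formula give
\[
1=\Big(\int p_1\Big)^d=\int\det\mathbf{\Sigma}_v\,dv .
\]
By H\"older's inequality and Identity~\ref{i:gauss},
\[
\int_vp_1^{d/n}\le\Big(\int_vp_1(x)\,x^\dagger\mathbf{\Sigma}_v^{-1}x\Big)^{d/n}\Big(\int_v(x^\dagger\mathbf{\Sigma}_v^{-1}x)^{-d}\Big)^{1/n}=(\det\mathbf{\Sigma}_v)^{1/n}.
\]
A second use of H\"older's inequality yields
\[
\int\big(p_1(u)p_2(v)\big)^{d/n}\le\int p_2(v)^{d/n}(\det\mathbf{\Sigma}_v)^{1/n}dv\le1 .
\]
Now apply \eqref{e:gibbs} with $g=\frac dn\log(p_1p_2)$.
\end{IEEEproof}

Let $p$ be a positive continuous probability density on $\cF$. Let $D_{ab}$ be the mean relative entropy of the lines $u_a,\dots,u_b$, given all the other lines. Thus $D_{1N}=\Ent p$, and $D_{ab}=0$ for $b\le a$.

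\begin{lemma}\label{l:fact}
$\displaystyle\Ent p\le\sum_{n=1}^{N-1}n(N-n)\,D_{n,n+1}$.
\end{lemma}

\begin{IEEEproof}
For $a<b$ set $r_{ab}=D_{ab}-D_{a+1,b}-D_{a,b-1}+D_{a+1,b-1}$. Then $r_{a,a+1}=D_{a,a+1}$, and telescoping gives
\begin{equation}\label{e:tel}
D_{ab}=\sum_{a\le j<l\le b}r_{jl}.
\end{equation}
Condition on the lines outside $[a,b]$. Under the invariant measure, the others form a uniform frame of a space of dimension $b-a+1$. By the chain rule, the mean conditional relative entropies of $u_a$, of $u_b$ and of $(u_a,u_b)$ are
\[
D_{ab}-D_{a+1,b},\qquad D_{ab}-D_{a,b-1},\qquad D_{ab}-D_{a+1,b-1}.
\]
Lemma~\ref{l:bus} and \eqref{e:tel} therefore give
\[
(b-a)\,r_{ab}\le D_{ab}-D_{a+1,b-1}=r_{ab}+\sum_{a<j<b}(r_{aj}+r_{jb}).
\]
For $b\ge a+2$, this says that $r_{ab}$ is at most the average of $r_{aj}+r_{jb}$ over $a<j<b$. Induction on $b-a$ shows that $r_{ab}\le\sum_{a\le n<b}D_{n,n+1}$. Insert this in \eqref{e:tel} for $D_{1N}$. The bond $(n,n+1)$ is counted $n(N-n)$ times.
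\end{IEEEproof}

Take $p=f^2/\|f\|_2^2$ and apply \eqref{e:sphere} on each Poincar\'e sphere. We obtain \eqref{e:lsi}:
\begin{equation}\label{e:lsi2}
\Ent f^2\le\sum_nn(N-n)\langle f,\Delta_nf\rangle\le\frac2\alpha\langle f,\cL f\rangle .
\end{equation}

\subsection{An Auxiliary Scattering Matrix}

To use \eqref{e:lsi} we need a bound on the density after a few relaxation lengths. We obtain it from a rational matrix function that is contractive in a half-plane and unitary on its boundary, like the scattering matrix of a lossless cavity. Its delay matrix is dominated by $\cL$, and at one point it is the Haar average. The factors are Knapp--Stein intertwining operators \cite{KS}. The device of differentiating an interpolation bound at its endpoint is used in a similar way in \cite{SBT}.

\begin{lemma}\label{l:count}
For every $E\ge0$, $\ \log\cN(E)\le N(N-1)+4E/\alpha$.
\end{lemma}

\begin{IEEEproof}
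Let $\mathbf{R}_n(x)$ be the real rotation of the coordinates $n,n+1$ whose angle has squared sine $x$. For $\operatorname{Re}u>0$, let $\nu_{n,u}$ be the complex measure on $U(N)$ obtained from $\mathbf{\Theta}\mathbf{R}_n(x)\mathbf{\Theta}'$ by taking $\mathbf{\Theta},\mathbf{\Theta}'$ independent and uniform in $\mathbb{T}$, and weighting $x\in[0,1]$ by $ux^{u-1}dx$.

For fixed $x$, the average of $f(\mathbf{\Theta}\mathbf{R}_n(x)\mathbf{\Theta}'\bU)$ is a mean over a circle on the Poincar\'e sphere. It multiplies the spin-$\ell$ component by the Legendre polynomial $P_\ell(1-2x)$. By Identity~\ref{i:leg}, averaging against $\nu_{n,u}$ multiplies that component by
\begin{equation}\label{e:bl}
\prod_{k=1}^{\ell}\frac{k-u}{k+u}.
\end{equation}
For $\operatorname{Re}u\ge0$ this is analytic and has modulus at most one. At $u=0$ it equals one, and its derivative is $-2\sum_{k\le\ell}1/k\ge-\ell(\ell+1)$.

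Let $\mathcal{S}(\zeta)$ be the averaging operator of the convolution
\begin{equation}\label{e:conv}
\nu_\zeta=\nu^{(N)}*\dots*\nu^{(2)},\qquad \nu^{(k)}=\nu_{1,\zeta}*\nu_{2,2\zeta}*\dots*\nu_{k-1,(k-1)\zeta}.
\end{equation}
There are $m=N(N-1)/2$ factors, and $\nu_{n,n\zeta}$ occurs $N-n$ times. On the polynomial functions on $\cF$ of any bounded degree, \eqref{e:bl} extends $\mathcal{S}$ to an analytic contraction on $\operatorname{Re}\zeta\ge0$, with
\begin{equation}\label{e:delay}
\mathcal{S}(0)=1,\qquad-\mathcal{S}'(0)\le\sum_nn(N-n)\Delta_n\le\frac2\alpha\cL .
\end{equation}

By Identity~\ref{i:hur}, $\nu_1$ is the Haar measure. If $\operatorname{Re}\zeta=1$, then $|\nu_{n,n\zeta}|\le|\zeta|\,\nu_{n,n}$, so $\nu_\zeta$ has a density bounded by $|\zeta|^m$. On that line, therefore, $\|\mathcal{S}(\zeta)\|_{\rm HS}\le|\zeta|^m$.

Take $d$ orthonormal polynomial eigenfunctions with eigenvalues at most $E$. Let $F(\zeta)$ be the determinant of the compression of $\mathcal{S}(\zeta)$ to their span. Then $|F|\le1$ for $\operatorname{Re}\zeta\ge0$. The arithmetic-geometric mean inequality for the squared singular values gives $|F|\le(|\zeta|^{2m}/d)^{d/2}$ on $\operatorname{Re}\zeta=1$. Hence the function
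\[
F(\zeta)\,d^{\,d\zeta/2}\,(1+\zeta)^{-md}
\]
is bounded in the strip $0\le\operatorname{Re}\zeta\le1$, and has modulus at most one on both edges. By the three-lines theorem its modulus is at most one inside. It equals one at $\zeta=0$, so its derivative there has nonpositive real part. With \eqref{e:delay},
\[
\frac d2\log d-md\le-F'(0)\le\frac{2dE}{\alpha}.
\]
Divide by $d/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:gen}]
Inequality \eqref{e:lsi} was proved in \eqref{e:lsi2}. Put $z_0=5/\alpha$. Lemma~\ref{l:count} and \eqref{e:Z} give
\begin{equation}\label{e:warm}
Z(z_0)\le5e^{N(N-1)}\le e^{N^2}.
\end{equation}
Let $t\ge0$ and $\eta=e^{-2\alpha t}$. By \eqref{e:gross} and interpolation between $L^1$ and $L^2$,
\[
\|p_{z_0/2+t}\|_2\le\|p_{z_0/2}\|_{1+\eta}\le\|p_{z_0/2}\|_2^{2\eta/(1+\eta)}.
\]
By \eqref{e:norms}, $\log Z(z_0+2t)\le2\eta N^2$. Thus
\begin{equation}\label{e:Zbound}
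\log Z(z)\le N^2e^{6-\alpha z}\qquad(z\ge5/\alpha),
\end{equation}
which gives \eqref{e:sup}.

For the parabolic couplings, $c_j=j-(N+1)/2$ satisfies $\mathbf{K}c=\alpha c$. The entries of $\bU^\dagger\operatorname{diag}(c)\bU$ then span a space of dimension $N^2-1$ on which $\cL=\alpha$. This gives the lower bound on $Z(z)-1$. Taking $f=1+\epsilon g$, with $g$ real in that space and $\epsilon\to0$, shows that the constant in \eqref{e:lsi} is optimal.
\end{IEEEproof}

\subsection{Low Eigenvalues of the Uniform Chain}

From now on the chain is uniform. We rescale length so that $h=1$, fix $\theta$, and let $N$ be large. From \eqref{e:alpha} and \eqref{e:modes},
\begin{equation}\label{e:basic}
\alpha\ge\frac8{N^2}\ge0.8\lambda,\qquad\lambda_i\ge\max\Big(\frac{4i^2}{N^2},\,i\lambda\Big),\qquad|c^{(i)}_{n+1}-c^{(i)}_n|^2\le\frac{2\lambda_i}N .
\end{equation}
Set
\[
\beta=\frac{2(\log N+\theta)}\lambda,\qquad E_*=\sqrt N\lambda,\qquad s_*=3\sqrt N\log N,\qquad\epsilon=N^{-1/8}.
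\]
The aim of this subsection is the bound
\begin{equation}\label{e:upper}
\limsup_{N\to\infty}\widetilde Z(\beta)\le\exp(e^{-2\theta}).
\end{equation}
The idea is that of spin-wave theory for ferromagnets, see \cite{CGS}: at low energy the excitations rarely meet, and can be counted as free bosons.

\subsubsection{Removal of high energies and high degrees}

Let $\beta'=1.95\log N/\lambda$. By \eqref{e:Zbound} and \eqref{e:basic}, $\log Z(\beta')\le CN^{0.44}$. Since $\cN(E)\le e^{\beta'E}Z(\beta')$, we have
\begin{equation}\label{e:tail}
\beta\int_{E_*}^\infty e^{-\beta E}\cN(E)\,dE\to0,\qquad\log\cN(E_*)\le2\sqrt N\log N .
\end{equation}

Each eigenspace of $\cL$ on $L^2(\cF)$ is a representation of $U(N)$ under right translation. Consider an irreducible component with highest weight $\kappa_1\ge\dots\ge\kappa_N$. The center acts trivially, so $\sum\kappa_j=0$. Let $s$ be the sum of the positive $\kappa_j$. The representation occurs in $(\mathbb{C}^N)^{\otimes s}\otimes(\overline{\mathbb{C}^N})^{\otimes s}$, so the component consists of polynomials of bidegree $(s,s)$.

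Put $k=\min(s,\lfloor N/2\rfloor)$. We have $\kappa_1+\dots+\kappa_j\ge\min(j,k,N-j)$ for every $j$. Hence the vector with $k$ entries $1$, $k$ entries $-1$ and zeros elsewhere is dominated by $\kappa$, and is a weight. So are its permutations, and the dimension is at least $\binom Nk\ge2^k$. By \eqref{e:tail}, a component with eigenvalue at most $E_*$ must have $s\le s_*$.

\subsubsection{Polynomial model}

Treat the entries of $\mathbf{X}$ and $\bar{\mathbf{X}}$ as independent variables. Give polynomials the Fock inner product, in which multiplication by a variable is adjoint to differentiation by it. The operators \eqref{e:J} still satisfy $J_{jl}^\dagger=J_{lj}$.

Let $\cP_s$ be spanned by the monomials that have the same degree $n_j$ in row $j$ of $\mathbf{X}$ and in row $j$ of $\bar{\mathbf{X}}$, with $\sum_jn_j=s$. These are the $\mathbb{T}$-invariant polynomials of bidegree $(s,s)$. We regard the $n_j$ as operators. Define operators with $N^2$ components by
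\[
B_{jl}f=\Big(\frac{\partial^2f}{\partial X_{ja}\,\partial\bar X_{lb}}\Big)_{a,b},\qquad B_i=\sum_jc^{(i)}_jB_{jj}.
\]
On $\cP_s$ we have $\|B_{jl}f\|^2=\langle f,n_jn_lf\rangle$. For $j\ne l$ and any vector $c$, direct calculation gives
\begin{equation}\label{e:comm}
\Big[J_{jl},\sum_kc_kB_{kk}\Big]=(c_l-c_j)B_{lj},\qquad[J_{jl},B_{jl}]=B_{jj}-B_{ll}.
\end{equation}

Let $\cK_s$ be the kernel of $\sum_jB_{jj}$ in $\cP_s$. It is invariant under $\cL$, and each component of $B_i$ maps it into $\cK_{s-1}$. Its orthogonal complement is spanned by the products $(\sum_jX_{ja}\bar X_{jb})g$ with $g\in\cP_{s-1}$. On unitary matrices the first factor is constant. By induction, every element of $\cP_s$ agrees on $U(N)$ with an element of $\cK_0\oplus\dots\oplus\cK_s$.

Let $\cN_s(E)$ count the eigenvalues of $\cL$ on $\cK_s$ that are at most $E$. Restriction to $U(N)$ commutes with $\cL$, so
\begin{equation}\label{e:sum}
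\cN(E)\le\sum_{s\le s_*}\cN_s(E)\qquad(E\le E_*).
\end{equation}

\begin{lemma}\label{l:contact}
If $f\in\cP_s$ is a unit vector with $\langle f,\cL f\rangle\le E_*$, then $\sum_j\langle f,n_jn_{j+1}f\rangle\le Cs^2N^{-3/4}$.
\end{lemma}

\begin{IEEEproof}
Let $\tau_l$ exchange the rows $l$ and $l+1$. It acts as $(-1)^\ell$, so $\sum_l\|(1-\tau_l)f\|^2\le2E_*$. Put $y_{jl}=\|\sqrt{n_jn_l}f\|$. For $l>j$ we have $y_{j,l+1}=\|\sqrt{n_jn_l}\,\tau_lf\|$, and therefore
\[
|y_{jl}-y_{j,l+1}|\le\sqrt s\,\|\sqrt{n_j}(1-\tau_l)f\| .
\]
Let $w=\lfloor N^{3/4}\rfloor$. For $j\le N/2$ and $1\le k\le w$, telescoping and the Cauchy--Schwarz inequality give
\[
y_{j,j+1}^2\le2y_{j,j+k}^2+2sw\sum_l\|\sqrt{n_j}(1-\tau_l)f\|^2 .
\]
Average over $k$ and sum over $j\le N/2$, using $\sum_jn_j=s$. The result is at most $2s^2/w+4s^2wE_*$. The remaining bonds are treated by reflecting the chain. Finally, $E_*\le\pi^2N^{-3/2}$.
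\end{IEEEproof}

\begin{lemma}\label{l:rec}
Uniformly in $1\le s\le s_*$ and $0\le E\le E_*$,
\[
\cN_s(E)\le(1+o(1))\,\frac{N^2}s\sum_{i=1}^{N-1}\cN_{s-1}\big(E-(1-\epsilon)\lambda_i\big).
\]
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ be the spectral projection of $\cL$ on $\cK_s$ for the eigenvalues at most $E$. Let $\Pi_i$ be the one on $\cK_{s-1}$ for the eigenvalues at most $E-(1-\epsilon)\lambda_i$, applied to each component. We first show that $Y_i=(1-\Pi_i)B_i\Pi$ is small.

Write $l=j+1$ in the sums over bonds. From $\Delta_j=J_{lj}J_{jl}$, \eqref{e:comm} and $\mathbf{K}c^{(i)}=\lambda_ic^{(i)}$, we obtain on $\cP_s$
\begin{equation}\label{e:inter}
(\cL+\lambda_i)B_i-B_i\cL=\mathcal{R}_i,\qquad
\mathcal{R}_i=\sum_j(c^{(i)}_l-c^{(i)}_j)(J_{lj}B_{lj}-J_{jl}B_{jl}).
\end{equation}
Let $f$ be a unit vector in the range of $\Pi$, and let $g$ have $N^2$ components in $\cP_{s-1}$. Move the operators $J$ onto $g$ and use the Cauchy--Schwarz inequality, \eqref{e:basic} and Lemma~\ref{l:contact}. This gives
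\begin{equation}\label{e:rem}
|\langle g,\mathcal{R}_if\rangle|\le\eta_i\langle g,\cL g\rangle^{1/2},\qquad\eta_i^2=C\lambda_is^2N^{-7/4}.
\end{equation}

On the range of $1-\Pi_i$ we have $\cL+\lambda_i\ge e_i$, where $e_i=E+\epsilon\lambda_i$. By \eqref{e:inter},
\[
Y_i=(\cL+\lambda_i)^{-1}Y_i\cL+(\cL+\lambda_i)^{-1}(1-\Pi_i)\mathcal{R}_i\Pi .
\]
With \eqref{e:rem}, the operator norm satisfies $\|Y_i\|\le(E/e_i)\|Y_i\|+\eta_ie_i^{-1/2}$. Hence $\|Y_i\|\le\eta_i\sqrt{e_i}/(\epsilon\lambda_i)$. Since $\sum_iE_*/\lambda_i\le C\sqrt N$,
\begin{equation}\label{e:Y}
\sum_i\|Y_i\|^2\le Cs^2N^{-7/4}\Big(\frac{\sqrt N}{\epsilon^2}+\frac N\epsilon\Big)\le Cs^2N^{-5/8}\le Cs\,N^{-1/8}\log N .
\end{equation}

The vectors $c^{(i)}$ and the constant vector form an orthogonal basis. For $f\in\cK_s$ we therefore have
\[
\sum_i\|B_if\|^2=\sum_j\langle f,n_j^2f\rangle\ge s\|f\|^2 .
\]
Sum over an orthonormal basis of the range of $\Pi$ and subtract \eqref{e:Y}:
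\begin{equation}\label{e:HS}
(1-o(1))\,s\,\cN_s(E)\le\sum_i\|\Pi_iB_i\Pi\|_{\rm HS}^2 .
\end{equation}
Let $B_i^{ab}$ be the components of $B_i$. For a unit vector $g\in\cP_{s-1}$, the canonical commutation relations give
\[
\sum_{a,b}\|(B_i^{ab})^\dagger g\|^2=\|B_ig\|^2+\sum_j(c_j^{(i)})^2\langle g,(N^2+2Nn_j)g\rangle\le(N+s)^2 .
\]
Here we used $\|B_ig\|^2\le\sum_j\langle g,n_j^2g\rangle\le s^2$. Taking adjoints, the $i$th term of \eqref{e:HS} is at most $(N+s)^2\cN_{s-1}(E-(1-\epsilon)\lambda_i)$.
\end{IEEEproof}

\subsubsection{Calculation of the trace}

Put $Z_s=\beta\int_0^{E_*}e^{-\beta E}\cN_s(E)\,dE$. Then $Z_0\le1$, and Lemma~\ref{l:rec} gives $Z_s\le(x_N/s)Z_{s-1}$ for $s\le s_*$, where
\[
x_N=(1+o(1))N^2\sum_ie^{-\beta(1-\epsilon)\lambda_i}\to e^{-2\theta}.
\]
The limit follows from $\lambda_i\ge i\lambda$ and $\epsilon\log N\to0$. By \eqref{e:Z}, \eqref{e:tail} and \eqref{e:sum},
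\[
Z(\beta)\le\sum_{s\ge0}\frac{x_N^s}{s!}+o(1)\to\exp(e^{-2\theta}).
\]

It remains to restore the output phases. Decompose $L^2(SU(N))$ according to the eigenvalues $k\in\mathbb{Z}^{N-1}$ of the operators $J_{nn}-J_{n+1,n+1}$. The sector $k=0$ is $L^2(\cF)$. The trace of $e^{-z\cL}$ on a sector is the integral of $q_z$ against a character of the diagonal torus. Since $q_z\ge0$, it is at most $Z(z)$. By \eqref{e:spin}, $\cL\ge\frac12\|k\|_1$ on sector $k$. With \eqref{e:warm},
\[
\widetilde Z(\beta)-Z(\beta)\le Z(\beta/2)\sum_{k\ne0}e^{-\beta\|k\|_1/4}\le CNe^{N^2-\beta/4}\to0 .
\]
This proves \eqref{e:upper}.

\subsection{The Slowest Statistic}

Following Wilson's method \cite{Wilson}, we track one slow eigenfunction. Let $c=c^{(1)}$, $\mathbf{\Lambda}=\operatorname{diag}(c)$, and
\[
\mathbf{M}=\bU\mathbf{\Lambda}\bU^\dagger,\qquad W=N\Tr(\mathbf{\Lambda}\mathbf{M}),\qquad z=\frac\beta2=\frac{\log N+\theta}\lambda,\qquad\mu=e^{-\theta}.
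\]

\begin{lemma}\label{l:clt}
The variable $W(\bU_z)$ converges in law to a Gaussian of mean $\mu$ and variance one. Under the Haar measure, $W$ converges to a standard Gaussian.
\end{lemma}

\begin{IEEEproof}
We have $\cL W=\lambda W$ and $W(\mathbf{I})=N$. By It\^o's formula, $dW=-\lambda W\,dt+d\xi_t$, where $\xi$ is a continuous martingale with $d\langle\xi\rangle_t=2\lambda V(\bU_t)\,dt$ and
\[
V=N^2\sum_n\omega_n|M_{n,n+1}|^2,\qquad\omega_n=\frac{(c_{n+1}-c_n)^2}\lambda\le\frac2N,\qquad\sum_n\omega_n=1 .
\]
Since $\|\mathbf{\Lambda}\|_{\rm HS}=1$, we have $V\le N$. Since $\|\mathbf{\Lambda}\|\le\sqrt{2/N}$, the function $\sqrt V$ is $4$-Lipschitz in the Hilbert--Schmidt norm. Under the Haar measure, $\mathbf{M}$ is an isotropic unit vector among the traceless Hermitian matrices, so $\int V=N^2/(N^2-1)$. The concentration inequality \eqref{e:conc} now gives
\[
\int\exp\big(N(\sqrt V-1)^2/C\big)\le C .
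\]
The function $V$ is defined on $\cF$, and $\Ent p_t\le\log\|p_t\|_2^2=\log Z(2t)$. By \eqref{e:gibbs}, \eqref{e:Zbound} and \eqref{e:basic},
\[
\E\big(\sqrt{V(\bU_t)}-1\big)^2\le C\big(N^{-1}+Ne^{-1.6\lambda t}\big).
\]
For $2t<5/\alpha$ this bound follows instead from $V\le N$. Consequently
\[
\E\int_0^z2\lambda e^{-2\lambda(z-t)}\big(\sqrt{V(\bU_t)}-1\big)^2dt\le C\big(N^{-1}+Ne^{-1.6\lambda z}\big)\to0 .
\]
Thus in the representation
\[
W(\bU_z)=\mu+\int_0^ze^{-\lambda(z-t)}d\xi_t
\]
the quadratic variation of the integral tends to one in probability. Writing the integral as a time-changed Brownian motion proves the first claim.

For the second claim, start the process from the Haar measure. The relative entropy is then zero at all times, and $e^{-\lambda z}W(\bU_0)\to0$ because $\int W^2=N^2/(N^2-1)$. The same argument applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:cut}]
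Let $\varphi(x)=e^{\mu x-\mu^2/2}$ and $\varphi_K=\min(\varphi,K)$. Let $\gamma$ be a standard Gaussian variable. By \eqref{e:upper},
\[
\limsup\|q_z\|_2^2\le e^{\mu^2}=\E\,\varphi(\gamma)^2 .
\]
By Lemma~\ref{l:clt}, $\int q_z\varphi_K(W)\to\E\,\varphi(\gamma)\varphi_K(\gamma)$ and $\int\varphi_K(W)^2\to\E\,\varphi_K(\gamma)^2$. Expanding the square,
\[
\limsup_{N\to\infty}\|q_z-\varphi_K(W)\|_2^2\le\E\big(\varphi(\gamma)-\varphi_K(\gamma)\big)^2 .
\]
The right side vanishes as $K\to\infty$. Therefore
\[
d(z)\to\tfrac12\E|\varphi(\gamma)-1|=\erf(\mu/\sqrt8),\qquad
\delta(2z)=\|q_z\|_2^2-1\to e^{\mu^2}-1 .
\]
Replacing $\theta$ by $\theta/2$ in the second limit gives \eqref{e:main}.
\end{IEEEproof}

\subsection{Outage Probability}

\begin{IEEEproof}[Proof of Corollary~\ref{c:out}]
(i) The joint density of the spans lies between $\max(1-\delta,0)^M$ and $(1+\delta)^M$. Scalar phases do not affect $\mathcal{I}$, so the Haar measures of $SU(N)$ and $U(N)$ give the same $P_\infty$.

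If $\mathbf{A}_1,\dots,\mathbf{A}_M$ are diagonal, multiply each span on the left by an independent uniform element of $\mathbb{T}$. The law of a span is invariant under conjugation by $\mathbb{T}$. These factors can therefore be moved to the output without changing the law of $\mathcal{I}$. Each modified span has density $p_z$ on $U(N)$, and \eqref{e:sup} applies.

(ii) The supremum is at most $d(z)$. For the converse take $\rho=N^{-2}$ and
\[
\mathbf{A}_0=\mathbf{A}_1=\Big(\tfrac12\mathbf{I}+\tfrac12\sqrt{N/2}\,\mathbf{\Lambda}\Big)^{1/2}.
\]
Then $\|\mathbf{T}\|\le1$ and $\Tr\mathbf{T}\mathbf{T}^\dagger=N/4+W/8$. Hence $|\mathcal{I}/\rho-N/4-W/8|\le\rho N/2\to0$. At the rate $R=\rho(N/4+\mu/16)$, Lemma~\ref{l:clt} gives
\[
P_\infty(R)-P_z(R)\to\Pr(|\gamma|<\mu/2)=\erf(\mu/\sqrt8).
\]
This matches the upper bound.
\end{IEEEproof}

\section{Numerical results}

The table evaluates the first limit in \eqref{e:main}. These are values of the large-$N$ formula; no simulation is involved.
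\[
\begin{array}{c|cccccc}
\lambda z-\log N&-2&-1&0&1&2&3\\ \hline
\lim d(z)&1.000&0.826&0.383&0.146&0.054&0.020
\end{array}
\]
The transition occupies a few power-relaxation lengths, but it begins only after about $\log N$ of them. When $N$ is large, a span of any fixed number of relaxation lengths is therefore almost perfectly distinguishable from a fully mixed one.

\section{Conclusions}

For a uniform chain with white-noise crosstalk, we have located the passage to full mixing. Worst-case outage predictions of the Haar model become accurate in absolute terms at the length $N^2\log N/(\pi^2h)$. Past twice that length they are accurate in relative terms, arbitrarily far into the tails. In the first transition, the departure from the Haar law reduces to a shift of one Gaussian variable, which is the power transferred between cosine profiles at the two ends. For other layouts that contain a chain through all channels, such as planar core lattices, Theorem~\ref{t:gen} gives a sufficient length, which we do not claim to be sharp. MDL distributed inside a span is not covered.

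\appendices
\section{Identities}

\begin{identity}[Blaschke--Petkantschin]\label{i:bp}
Let $x_1,\dots,x_d$ be independent uniform unit vectors in $\mathbb{C}^{d+1}$. Their span is uniformly distributed. Given the span, their density relative to independent uniform unit vectors in it is $(d^d/d!)\,|\det(x_1,\dots,x_d)|^2$.
\end{identity}

Indeed, the Gram matrix $\mathbf{W}$ of $d$ standard Gaussian vectors has density proportional to $\det\mathbf{W}\,e^{-\Tr\mathbf{W}}$ in $\mathbb{C}^{d+1}$, and to $e^{-\Tr\mathbf{W}}$ in $\mathbb{C}^d$. Both laws are invariant under rotations of the span, and the lengths factor out of $\det\mathbf{W}$. The constant follows from the Cauchy--Binet formula.

\begin{identity}\label{i:gauss}
For a positive definite $\mathbf{\Sigma}$ on $\mathbb{C}^d$, the average of $(x^\dagger\mathbf{\Sigma}^{-1}x)^{-d}$ over the unit sphere is $\det\mathbf{\Sigma}$.
\end{identity}

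This is the Gaussian integral in polar coordinates.

\begin{identity}\label{i:leg}
For $\operatorname{Re}u>0$, $\ \int_0^1x^{u-1}P_\ell(1-2x)\,dx=\frac1u\prod_{k=1}^\ell\frac{k-u}{k+u}$.
\end{identity}

The left side is rational in $u$ and vanishes at infinity. It has simple poles at $0,-1,\dots,-\ell$, with residue one at zero. By orthogonality it vanishes at $u=1,\dots,\ell$. These facts determine it.

\begin{identity}[Hurwitz, see \cite{DF}]\label{i:hur}
The measure \eqref{e:conv} with $\zeta=1$ is the Haar measure of $U(N)$.
\end{identity}

Under $\nu^{(k)}$, the squared moduli of the $k$th column arise by stick breaking with independent $\mathrm{Beta}(n,1)$ fractions, $n=k-1,\dots,1$. Their phases are uniform. That column is thus uniform on the sphere of $\mathbb{C}^k$. Convolving $\nu^{(k)}$ with the Haar measure of $U(k-1)\times U(1)^{N-k+1}$ therefore gives that of $U(k)\times U(1)^{N-k}$, and the identity follows by induction.

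\section{Standard Inequalities}

For a probability density $p$ and a bounded function $g$, Jensen's inequality gives
\begin{equation}\label{e:gibbs}
\int pg\le\Ent p+\log\int e^g .
\end{equation}
On the unit sphere $S^2$, smooth functions satisfy \cite{MW}
\begin{equation}\label{e:sphere}
\Ent f^2\le\int|\nabla f|^2 .
\end{equation}
By Gross's theorem \cite{Gross}, a symmetric diffusion that satisfies \eqref{e:lsi} obeys
\begin{equation}\label{e:gross}
\|e^{-t\cL}f\|_2\le\|f\|_{1+e^{-2\alpha t}}\qquad(t\ge0).
\end{equation}
If $f$ is $1$-Lipschitz on $SU(N)$ in the Hilbert--Schmidt norm, then under the Haar measure \cite[Ch.~5]{Meckes}
\begin{equation}\label{e:conc}
\Pr\big(|f-\textstyle\int f|>t\big)\le2e^{-Nt^2/C}.
\end{equation}

\end{document}
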